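\documentclass[a4paper,12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{enumitem,fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=red]{hyperref}

\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{asm}[dfn]{Assumption}
\theoremstyle{plain}
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{alg}[dfn]{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\dual}[1]{\left\langle #1 \right\rangle}
\newcommand{\scal}[1]{\left( #1 \right)_Z}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dive}{div}

\title{Weak Limit Points of an Augmented Lagrangian Method in Banach Spaces:\\
KKT Conditions without Compactness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small\textbf{Abstract.}
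We study the safeguarded augmented Lagrangian method for nonconvex problems in
Banach spaces when the subproblems are treated by a local first-order solver.
Existing stationarity results either concern strong limit points, which need not
exist, or impose compactness, monotonicity or weak continuity properties on the
derivatives. We remove these requirements by adding a finite acceptance test to
the inner iteration. If the data are continuously differentiable and the
objective and the constraint violation are weakly lower semicontinuous, then every
weak limit point is stationary for the constraint violation. If it is feasible,
it is a KKT point under a condition weaker than that of Zowe and Kurcyusz. An
example shows that this is false without the test. As an application, we obtain
strong subsequential primal-dual convergence for obstacle problems with
quasiconvex energies.
\par\addvspace{\baselineskip}}

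{\small\textbf{Keywords.}
Augmented Lagrangian method, Banach space, weak limit point, weak lower
semicontinuity, constraint qualification, global convergence.
\par\addvspace{\baselineskip}}

\section{Introduction}

Given real Banach spaces $X$, $Y$ and mappings $f:X\to\R$, $g:X\to Y$, consider
the problem
\begin{equation}\label{Eq:Opt}\tag{$P$}
   \min\ f(x) \quad\text{subject to}\quad g(x)\le 0.
\end{equation}
Here, $Y$ is densely embedded in a space $Z=L^2(\Omega)$, from which it inherits
its order. Our question is whether an augmented Lagrangian method which uses
only local descent can find KKT points of \eqref{Eq:Opt} under the hypothesis
that is normally used to prove existence of solutions, namely weak lower
semicontinuity.

Kanzow, Steck and Wachsmuth \cite{KSW} carried the safeguarded augmented
Lagrangian method \cite{BM} over to \eqref{Eq:Opt} and gave two analyses. The
first one covers weak limit points but needs approximate global minimizers of the
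subproblems. The second one needs approximate stationary points only, and its
main conclusion is that a feasible \emph{strong} limit point which satisfies the
Zowe--Kurcyusz condition is a KKT point \cite[Thms.~5.5, 6.3, 6.4]{KSW}. In
infinite dimensions, however, bounded iterates need not have a strong limit point.

Later work reaches weak limit points by restricting the problem. B\"orgens,
Kanzow and Steck \cite{BKS} assume that $f'$ is pseudomonotone and that $g$ and
$g'$ are completely continuous. B\"orgens, Kanzow, Mehlitz and Wachsmuth
\cite{BKMW} use weak-to-weak$^*$ continuity of $f'$ and a constraint
qualification which involves all weakly convergent sequences. Both papers allow
more general convex constraint sets than \eqref{Eq:Opt}. The recent analysis
\cite{AKRS} obtains an asymptotic variational inequality from first-order
stopping tests and uses global subproblem solutions for the optimality of weak
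limit points. In finite dimensions, the constraint qualification needed for
bounded multipliers has been reduced to a Polyak--\L ojasiewicz inequality
\cite{AHPS,KK}.

The contribution of this paper is a KKT theorem for \emph{all weak} limit points,
in an arbitrary Banach space, under the first two assumptions of \cite{KSW}
alone: weak lower semicontinuity and continuous differentiability. Nothing is
assumed about $f'$ or $g'$ along weakly convergent sequences. The constraint
qualification concerns only a norm neighborhood of the limit point, and it is
strictly weaker than the Zowe--Kurcyusz condition. We also prove convergence of
the objective values, which often makes the convergence strong. The precise
statements are Theorems~\ref{Thm:Feas}, \ref{Thm:Main} and~\ref{Thm:Strong}.

The outer algorithm is that of \cite{KSW}, but the inner stopping rule is
stricter. Some change is unavoidable, since the conclusion is false under the
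usual rule, even for smooth data and one linear constraint
(Theorem~\ref{Thm:Counter}). Before a candidate is accepted, we restart the local
solver on balls around a few coarse approximations of it and compare function
values. Coarsening turns weak convergence into closeness in norm, and function
values are the quantities which lower semicontinuity controls. Coarse corrections
are familiar from multilevel optimization \cite{Nash}, and auxiliary steps which
enforce convergence are known as spacer steps \cite{Bertsekas}. We are not aware
of an earlier use of such steps to identify weak limits.

Section~\ref{Sec:Prelims} fixes the assumptions and Section~\ref{Sec:Method}
describes the method. Constraint qualifications are the subject of
Section~\ref{Sec:KKT}, and the convergence theorems are proved in
Section~\ref{Sec:Conv}. Section~\ref{Sec:Counter} contains counterexamples,
Section~\ref{Sec:Applic} an application, and Section~\ref{Sec:Final} some final
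remarks.

\textbf{Notation:} The symbols $\to$ and $\wto$ stand for strong and weak
convergence, and an index $\K\subset\N$ restricts them to a subsequence. A weak
limit point is the weak limit of a subsequence, and weakly lsc means weakly
sequentially lower semicontinuous. We write $B_r(x)$ for closed balls,
$\dual{\cdot,\cdot}$ for duality pairings, and $z_\pm:=\max\{\pm z,0\}$ for
$z\in Z$.

\section{Preliminaries and Assumptions}\label{Sec:Prelims}

Let $K_Z$ be the nonnegative cone of $Z$, let $K_Y:=K_Z\cap Y$, and let
$K_Y^+\subset Y^*$ be its dual cone. We use the continuous embeddings
$Y\hookrightarrow Z\hookrightarrow Y^*$ without further mention, so that
$K_Z\subset K_Y^+$.

\begin{asm}\leavevmode
\begin{enumerate}[label=(A\arabic*),leftmargin=1.5cm]
   \item The functions $f$ and $\|g_+\|_Z$ are weakly lsc.\label{A1}
   \item The mappings $f:X\to\R$ and $g:X\to Y$ are of class $C^1$.\label{A2}
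\end{enumerate}
\end{asm}

\noindent
We measure infeasibility by $\Phi(x):=\frac12\|g_+(x)\|_Z^2$. Under \ref{A2},
this function is of class $C^1$, with $\Phi'(x)=g'(x)^*g_+(x)$. The acceptance
test relies on the following operators.

\begin{dfn}
Let $X_1\subset X_2\subset\cdots$ be finite-dimensional subspaces of $X$.
Mappings $Q_j:X\to X_j$ are \emph{coarsening operators} if there is a $c>0$ such
that, for all $j$,
\begin{equation}\label{Eq:Coarse}
   u^n\wto u \quad\implies\quad
   \limsup_{n\to\infty}\|Q_ju^n-u\|\le c\,\dist(u,X_j).
\end{equation}
\end{dfn}

\noindent
Uniformly bounded linear projections onto $X_j$ have this property, since they
are of finite rank. Examples are orthogonal projections in a Hilbert space and
stable finite element projections. If nonlinear mappings are allowed, no
condition on $X$ is needed.

\begin{lem}\label{Lem:Coarse}
Coarsening operators with $c=5$ always exist, and $Q_j$ can be constructed from
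$X_j$ alone.
\end{lem}

\begin{proof}
By the Hahn--Banach theorem and the compactness of the unit sphere of $X_j$,
there is a finite subset $F_j$ of the unit ball of $X^*$ such that the seminorm
$|u|_j:=\max_{\ell\in F_j}|\ell(u)|$ satisfies $\|z\|\le2|z|_j$ on $X_j$. Let
$Q_ju$ be a minimizer of $|u-z|_j$ over $z\in X_j$; this is a linear program. If
$u^n\wto u$ and $z\in X_j$, then
\[
   \|Q_ju^n-z\|\le 2|Q_ju^n-z|_j\le4|u^n-z|_j\to4|u-z|_j\le4\|u-z\|.
\]
Hence $\limsup_n\|Q_ju^n-u\|\le5\|u-z\|$ for every $z\in X_j$.
\end{proof}

\section{The Augmented Lagrangian Method}\label{Sec:Method}

For $\rho>0$ and $w\in K_Z$, let
\begin{equation}\label{Eq:AL}
   L_\rho(x,w):=f(x)+\frac1{2\rho}\Big(\|(w+\rho g(x))_+\|_Z^2-\|w\|_Z^2\Big).
\end{equation}
This differs from the function in \cite{KSW} by a term which does not depend on
$x$. The outer iteration below is \cite[Alg.~3.1]{KSW}, with the stopping
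criterion omitted.

\begin{alg}\label{Alg:ALM}\leavevmode
\begin{itemize}[font=\normalfont,leftmargin=1.5cm]
   \item[(S.0)] Fix $x^0\in X$, $\rho_0>0$, $w^{\max}\in K_Z$, $\gamma>1$,
      $\tau\in(0,1)$, and put $k:=0$.
   \item[(S.1)] Select $w^k$ with $0\le w^k\le w^{\max}$.
   \item[(S.2)] Obtain $x^{k+1}$ by approximate minimization of
      $L_k:=L_{\rho_k}(\cdot,w^k)$.
   \item[(S.3)] Put $\lambda^{k+1}:=(w^k+\rho_kg(x^{k+1}))_+$ and
      $v^{k+1}:=\min\{-g(x^{k+1}),w^k/\rho_k\}$. Let $\rho_{k+1}:=\rho_k$ if
      $k=0$ or $\|v^{k+1}\|_Z\le\tau\|v^k\|_Z$, and $\rho_{k+1}:=\gamma\rho_k$
      otherwise.
   \item[(S.4)] Increase $k$ by one and return to \textnormal{(S.1)}.
\end{itemize}
\end{alg}

\noindent
It remains to specify Step~2. To this end, we fix
\begin{itemize}
   \item positive tolerances $\varepsilon_k\to0$, and integers $0\le m_k\le k$
      which tend to infinity as slowly as we like;
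   \item radii $(r_j)_{j\ge1}=(1;\,1,\frac12;\,1,\frac12,\frac13;\,\dots)$, so
      that each value $1/i$ occurs infinitely often;
   \item coarsening operators $Q_j:X\to X_j$, where either $\bigcup_jX_j$ is
      dense in $X$, or $x^j\in X_j$ for all $j\ge1$.
\end{itemize}
The first alternative is the natural one in separable spaces. The second one is
available in every Banach space: by Lemma~\ref{Lem:Coarse}, we may take
$X_j:=\operatorname{span}\{x^1,\dots,x^j\}$, and $Q_1,\dots,Q_{m_k}$ are then
known in iteration $k$.

\begin{asm}\label{Asm:Test}
For every $k$, the point $x^{k+1}$ has the following properties.
\begin{enumerate}[label=(\roman*)]
   \item $\|L_k'(x^{k+1})\|\le\varepsilon_k$.
   \item For $j=1,\dots,m_k$, the ball $B:=B_{r_j}(Q_jx^{k+1})$ contains a
      \emph{test point} $y$ with
      \begin{equation}\label{Eq:Test}
         \sup_{x\in B}L_k'(y)(y-x)\le\varepsilon_k
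         \qquad\text{and}\qquad
         L_k(x^{k+1})\le L_k(y)+\varepsilon_k.
      \end{equation}
\end{enumerate}
\end{asm}

\noindent
Part (i) is the usual rule \cite[Assumption~6.1]{KSW}, so all results based on
it remain valid. In part (ii), a single approximately stationary point of $L_k$
on $B$ is enough. It need not be a global or even a local minimizer.

We now show that the assumption can be met by first-order descent. Let $D$ be
either $X$ or one of the balls $B$, and suppose that $y\in D$ violates the
corresponding stationarity inequality. Then there is a direction $d$ with
$L_k'(y)d\le-\varepsilon_k/2$, where $\|d\|\le1$ if $D=X$, and $y+d\in B$ if
$D=B$. A \emph{descent step} replaces $y$ by $y+td$, with the largest
$t\in\{1,\frac12,\frac14,\dots\}$ such that
$L_k(y+td)\le L_k(y)-t\varepsilon_k/4$. This is a gradient or Frank--Wolfe
\cite{FW} step with an Armijo rule.

\begin{alg}[Inner iteration]\label{Alg:Inner}\leavevmode
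\begin{itemize}[font=\normalfont,leftmargin=1.5cm]
   \item[(I.1)] From the current point, take descent steps in $X$ until a point
      $x$ with $\|L_k'(x)\|\le\varepsilon_k$ is reached.
   \item[(I.2)] For $j=1,\dots,m_k$, start at $Q_jx$ and take descent steps in
      $B=B_{r_j}(Q_jx)$ until the first inequality in \eqref{Eq:Test} holds. Call
      the result $y_j$.
   \item[(I.3)] If $L_k(y_j)<L_k(x)-\varepsilon_k$ for some $j$, return to
      \textnormal{(I.1)} with current point $y_j$. Otherwise, put $x^{k+1}:=x$.
\end{itemize}
\end{alg}

\begin{lem}\label{Lem:Finite}
Suppose that \ref{A2} holds and that $L_k$ is bounded from below. From any
starting point $\tilde x$, Algorithm~\ref{Alg:Inner} stops after finitely many
descent steps. Its output satisfies Assumption~\ref{Asm:Test} and
$L_k(x^{k+1})\le L_k(\tilde x)$.
\end{lem}

\begin{proof}
Assume that one descent phase produces an infinite sequence
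$y^{n+1}=y^n+t_nd^n$. The lower bound on $L_k$ gives $\sum t_n<\infty$. As
$(d^n)$ is bounded, $(y^n)$ converges to some $y$. For large $n$, the step size
$2t_n$ was rejected, so the mean value theorem yields points $\xi^n\to y$ with
$L_k'(\xi^n)d^n>-\varepsilon_k/4$. This contradicts
$L_k'(y^n)d^n\le-\varepsilon_k/2$ and the continuity of $L_k'$. Hence all phases
are finite. Each return to (I.1) lowers $L_k$ by more than $\varepsilon_k$, so
there are at most $(L_k(\tilde x)-\inf L_k)/\varepsilon_k$ returns. The remaining
claims hold by construction.
\end{proof}

\noindent
We close this section with some formulas. Put $W:=\|w^{\max}\|_Z$ and
\[
   \lambda_k(x):=(w^k+\rho_kg(x))_+,\quad
   \eta_k(x):=\min\{\lambda_k(x),w^k\},\quad
   \Delta_k(x):=\frac{\|w^k-\eta_k(x)\|_Z^2}{2\rho_k}.
\]
Then $0\le\eta_k\le w^{\max}$. Checking the three cases $g\ge0$,
$-w^k/\rho_k<g<0$ and $g\le-w^k/\rho_k$ pointwise, we find
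\[
   \lambda_k=\rho_kg_++\eta_k,\qquad
   \lambda_kg_-=\frac{\eta_k(w^k-\eta_k)}{\rho_k},\qquad
   \frac{\lambda_k^2-(w^k)^2}{2\rho_k}
   =\frac{\rho_k}2g_+^2+\eta_kg-\frac{(w^k-\eta_k)^2}{2\rho_k}.
\]
Consequently,
\begin{align}
   L_k(x)+\Delta_k(x)&=f(x)+\rho_k\Phi(x)+\scal{\eta_k(x),g(x)},\label{Eq:Value}\\
   L_k'(x)=f'(x)+g'(x)^*\lambda_k(x)&=f'(x)+\rho_k\Phi'(x)+g'(x)^*\eta_k(x),
      \label{Eq:Deriv}\\
   0\le\scal{\lambda_k(x),g_-(x)}&\le W\sqrt{2\Delta_k(x)/\rho_0},\label{Eq:Compl}\\
   L_k(x)&\ge f(x)+\rho_k\Phi(x)-W^2/(2\rho_k).\label{Eq:Lower}
\end{align}
The last inequality follows from \eqref{Eq:AL} and $\lambda_k\ge\rho_kg_+$. The
next lemma collects consequences of the penalty update, in the manner of
\cite[Sec.~4]{KSW}.

\begin{lem}\label{Lem:Update}
In every run of Algorithm~\ref{Alg:ALM}, we have $\Delta_k(x^{k+1})\to0$ and
\[
   \liminf_{k\to\infty}\big(L_k(x^{k+1})-f(x^{k+1})\big)\ge0.
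\]
If $(\rho_k)$ is bounded, then also $\Phi(x^{k+1})\to0$.
\end{lem}

\begin{proof}
If $\rho_k\to\infty$, use $\Delta_k\le W^2/(2\rho_k)$ and \eqref{Eq:Lower}.
Otherwise, $(\rho_k)$ is eventually constant, and (S.3) gives $v^k\to0$ in $Z$.
The claims then follow from $\lambda^{k+1}=w^k-\rho_kv^{k+1}$,
$w^k-\eta_k(x^{k+1})=(w^k-\lambda^{k+1})_+$ and $g_+(x^{k+1})\le|v^{k+1}|$.
\end{proof}

\section{Sequential KKT Conditions and Regularity}\label{Sec:KKT}

In this section, \ref{A2} holds and $\bar x$ is a feasible point.

\begin{dfn}
We call $\bar x$ a \emph{KKT point} if there is a \emph{multiplier}
$\lambda\in K_Y^+$ with $f'(\bar x)+g'(\bar x)^*\lambda=0$ and
$\dual{\lambda,g(\bar x)}=0$. We call $\bar x$ an \emph{AKKT point} if there are
$y^n\in X$ and $\mu^n\in K_Z$ with
\begin{equation}\label{Eq:AKKT}
   y^n\to\bar x,\qquad f'(y^n)+g'(y^n)^*\mu^n\to0,\qquad
   \scal{\mu^n,g_-(y^n)}\to0.
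\end{equation}
\end{dfn}

\noindent
All limits in \eqref{Eq:AKKT} are strong. This is \cite[Def.~5.2]{KSW} with
multipliers in $Z$, and it implies the s-AKKT property of \cite[Def.~3.2]{BKMW}.
We will use two regularity conditions.

\begin{dfn}
The \emph{dual P\L{} condition} holds at $\bar x$ if there is a $\kappa>0$ with
\begin{equation}\label{Eq:PL}
   \|g_+(x)\|_{Y^*}\le\kappa\|\Phi'(x)\|_{X^*}
\end{equation}
for all $x$ in a norm neighborhood of $\bar x$. The \emph{radial condition} holds
at $\bar x$ if, for every $\theta>0$, there is a norm neighborhood of $\bar x$ on
which
\begin{equation}\label{Eq:Radial}
   \Phi(x)\le\Phi'(x)(x-\bar x)+\theta\|x-\bar x\|\,\|\Phi'(x)\|.
\end{equation}
\end{dfn}

\noindent
In finite dimensions, \eqref{Eq:PL} is the Polyak--\L ojasiewicz condition of
\cite{AHPS,KK}. Using the weaker norm of $Y^*$ instead of that of $Z$ is what
allows us to derive it from the Zowe--Kurcyusz condition. The radial condition is
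an approximate form of star-convexity \cite{NP} of $\Phi$. For part (b) below in
finite dimensions, see \cite{AHPS}.

\begin{lem}\label{Lem:CQ}\leavevmode
\begin{enumerate}[label=\textnormal{(\alph*)}]
   \item The Zowe--Kurcyusz condition
      $g'(\bar x)X+\operatorname{cone}(K_Y+g(\bar x))=Y$ implies the dual
      P\L{} condition.
   \item So does an error bound $\dist(x,\mathcal F)\le C\|g_+(x)\|_Z$ near
      $\bar x$, where $\mathcal F$ is the feasible set.
   \item The radial condition holds if the dual P\L{} condition holds or if $\Phi$
      is convex. In particular, it holds whenever $g$ is convex.
\end{enumerate}
\end{lem}

\begin{proof}
Let $x$ be close to $\bar x$ and put $\mu:=g_+(x)$.

(a): By the open mapping theorem \cite[Thm.~2.1]{ZK}, there is an $s>0$ such that
every $u\in Y$ with $\|u\|_Y\le s$ can be written as
$-u=g'(\bar x)d+y+g(\bar x)$ with $\|d\|\le1$ and $y\in K_Y$. We argue as in
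\cite[Thm.~5.5]{KSW}. Since $\dual{\mu,y}\ge0$ and $\dual{\mu,g(x)}\ge0$,
\[
   \dual{\mu,u}\le\|\Phi'(x)\|
   +\big(\|g'(x)-g'(\bar x)\|+\|g(x)-g(\bar x)\|_Y\big)\|\mu\|_{Y^*}.
\]
Near $\bar x$, the bracket is at most $s/2$. The supremum over $u$ gives
\eqref{Eq:PL} with $\kappa=2/s$.

(b): Choose $p\in\mathcal F$ with $\|x-p\|\le2C\|\mu\|_Z$. Then $p\to\bar x$ as
$x\to\bar x$, so \ref{A2} yields
$\|g(x)-g(p)-g'(x)(x-p)\|_Z\le\|x-p\|/(4C)$ near $\bar x$. Hence
\[
   \|\mu\|_Z^2\le\scal{\mu,g(x)-g(p)}
   \le2C\|\Phi'(x)\|\,\|\mu\|_Z+\tfrac12\|\mu\|_Z^2.
\]
Thus $\|\mu\|_Z\le4C\|\Phi'(x)\|$, and $Z\hookrightarrow Y^*$ gives \eqref{Eq:PL}.

(c): If $\Phi$ is convex, then \eqref{Eq:Radial} holds with $\theta=0$, because
$\Phi(\bar x)=0$. In general,
\[
   2\Phi(x)\le\scal{\mu,g(x)-g(\bar x)}
   \le\Phi'(x)(x-\bar x)+\|\mu\|_{Y^*}\,o(\|x-\bar x\|),
\]
so \eqref{Eq:PL} implies \eqref{Eq:Radial}.
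\end{proof}

\noindent
The implication in (a) is strict. For the box constraints $g(u)=(u-1,-u-1)$ with
$X=L^2(0,1)$ and $Y=Z=X^2$, the error bound holds with $C=1$. The Zowe--Kurcyusz
condition fails at every feasible point, since the two components of any element
of its left-hand side have a sum which is essentially bounded from below.

\begin{lem}\label{Lem:Mult}
Suppose that \eqref{Eq:AKKT} holds with $\mu^n=\lambda_{k_n}(y^n)$ for some
indices $k_n$.
\begin{enumerate}[label=\textnormal{(\alph*)}]
   \item If $(\rho_k)$ is bounded, then $\bar x$ is a KKT point with a multiplier
      in $Z$.
   \item Under the dual P\L{} condition, $(\mu^n)$ is bounded in $Y^*$, each of its
      weak$^*$ cluster points is a multiplier, and $\bar x$ is a KKT point.
\end{enumerate}
\end{lem}

\begin{proof}
In case (a), $(\mu^n)$ is bounded in $Z$ by definition. In case (b),
\eqref{Eq:Deriv} shows that $\rho_{k_n}\Phi'(y^n)$ is bounded. By \eqref{Eq:PL},
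the sequence $\mu^n=\rho_{k_n}g_+(y^n)+\eta_{k_n}(y^n)$ is then bounded in $Y^*$.
In both cases, \ref{A2} and \eqref{Eq:AKKT} give
$f'(\bar x)+g'(\bar x)^*\mu^n\to0$ and
\[
   0\ge\dual{\mu^n,g(\bar x)}=\scal{\mu^n,g(y^n)}+o(1)
   \ge-\scal{\mu^n,g_-(y^n)}+o(1)\to0.
\]
As $K_Y^+$ is weak$^*$ closed, every weak$^*$ cluster point of $(\mu^n)$ is a
multiplier. Such a point exists by the Banach--Alaoglu theorem. In case (a), we
take a weak limit point in $Z$.
\end{proof}

\noindent
For strong limit points, this already weakens the constraint qualification of
\cite{KSW} as far as bounded multipliers permit. The following is the counterpart
of a finite-dimensional theorem of \cite{AHPS}, and it does not use the test.

\begin{thm}\label{Thm:Sharp}
The dual P\L{} condition holds at $\bar x$ if and only if, for every $f\in C^1(X)$
and every run of Algorithm~\ref{Alg:ALM} with $L_k'(x^{k+1})\to0$ and
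$x^{k+1}\to_\K\bar x$, the sequence $(\lambda^{k+1})_\K$ is bounded in $Y^*$. In
this case, $\bar x$ is a KKT point whenever such a run exists.
\end{thm}

\begin{proof}
By Lemma~\ref{Lem:Update} and \eqref{Eq:Compl}, the pairs
$(x^{k+1},\lambda^{k+1})_\K$ satisfy \eqref{Eq:AKKT}. Thus sufficiency and the
last claim follow from Lemma~\ref{Lem:Mult}.

If the condition fails, there are $a^n\to\bar x$ with
$\|g_+(a^n)\|_{Y^*}>n^2\|\Phi'(a^n)\|$. The numbers
$\sigma_n:=n/\|g_+(a^n)\|_{Y^*}$ tend to infinity and satisfy
$\sigma_n\Phi'(a^n)\to0$ and $\sigma_n\|g_+(a^n)\|_{Y^*}\to\infty$. Pass to a
subsequence with $\sigma_1\ge\rho_0$ and $\sigma_{n+1}\ge\gamma\sigma_n$. Take
$f:=0$, $w^k:=0$ and $x^{k+1}:=a^n$, where $n$ is the least index with
$\sigma_n\ge\rho_k$. If $(\rho_k)$ were bounded, the iterates would eventually
equal a fixed infeasible point, contrary to Lemma~\ref{Lem:Update}. Hence
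$\rho_k\to\infty$, $x^k\to\bar x$ and $L_k'(x^{k+1})\to0$. For each $n$, there is
a $k$ with $\sigma_n/\gamma<\rho_k\le\sigma_n$. Then $x^{k+1}=a^n$ and
$\|\lambda^{k+1}\|_{Y^*}\ge\sigma_n\|g_+(a^n)\|_{Y^*}/\gamma$, which is unbounded.
\end{proof}

\section{Convergence to KKT Points}\label{Sec:Conv}

Throughout this section, $(x^k)$ is generated by Algorithm~\ref{Alg:ALM}. We first
show that the test supplies points which are close in norm to any given weak limit
point.

\begin{lem}\label{Lem:Local}
Suppose that \ref{A2} and Assumption~\ref{Asm:Test} hold, let
$x^{k+1}\wto_\K\bar x$, and let $r\in\{1,\frac12,\frac13,\dots\}$. For all large
$k\in\K$, there is a test point $y^k\in B_{2r}(\bar x)$ with
\begin{equation}\label{Eq:Local}
   L_k'(y^k)(y^k-\bar x)+\frac r2\|L_k'(y^k)\|\le\varepsilon_k
   \qquad\text{and}\qquad L_k(x^{k+1})\le L_k(y^k)+\varepsilon_k.
\end{equation}
\end{lem}

\begin{proof}
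The closure of $\bigcup_jX_j$ is a closed subspace which contains all $x^{k+1}$.
It is weakly closed and therefore contains $\bar x$. Thus
$\dist(\bar x,X_j)\to0$, and we can fix an index $j$ with $r_j=r$ and
$c\,\dist(\bar x,X_j)<r/2$. Put $z^k:=Q_jx^{k+1}$. For large $k\in\K$, we have
$j\le m_k$ and, by \eqref{Eq:Coarse}, $\|z^k-\bar x\|\le r/2$. Hence
\[
   B_{r/2}(\bar x)\subset B_r(z^k)\subset B_{2r}(\bar x).
\]
Let $y^k$ be the test point for the index $j$. Restricting the supremum in
\eqref{Eq:Test} to $B_{r/2}(\bar x)$ gives \eqref{Eq:Local}.
\end{proof}

\noindent
We treat feasibility first. No regularity condition is needed here.

\begin{thm}\label{Thm:Feas}
Suppose that \ref{A1}, \ref{A2} and Assumption~\ref{Asm:Test} hold. Then every
weak limit point $\bar x$ of $(x^k)$ satisfies $\Phi'(\bar x)=0$. If $(\rho_k)$ is
bounded, then $\bar x$ is feasible.
\end{thm}

\begin{proof}
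Let $x^{k+1}\wto_\K\bar x$. If $(\rho_k)$ is bounded, then $\Phi(\bar x)=0$ by
Lemma~\ref{Lem:Update} and \ref{A1}, and both claims follow. Now let
$\rho_k\to\infty$ and assume that $a:=\|\Phi'(\bar x)\|>0$. Choose $r=1/i$ so
small that $f$, $g$, $f'$, $g'$ are bounded on $B_{2r}(\bar x)$ and that
$\|\Phi'(y)-\Phi'(\bar x)\|\le a/16$ on this ball. For the points $y^k$ of
Lemma~\ref{Lem:Local}, the identities \eqref{Eq:Value} and \eqref{Eq:Deriv} show
that
\[
   L_k(y^k)/\rho_k=\Phi(y^k)+o(1),\qquad L_k'(y^k)/\rho_k=\Phi'(y^k)+o(1)
\]
along $\K$. Dividing the first inequality in \eqref{Eq:Local} by $\rho_k$, we get
$\Phi'(y^k)(y^k-\bar x)\le-\frac{15}{32}ar+o(1)$. The mean value theorem now gives
\[
   \Phi(y^k)\le\Phi(\bar x)+\Phi'(y^k)(y^k-\bar x)+\frac a8\cdot2r
   \le\Phi(\bar x)-\frac7{32}ar+o(1).
\]
By \ref{A1}, the sequence $(f(x^{k+1}))_\K$ is bounded from below. Hence \ref{A1},
\eqref{Eq:Lower} and the second inequality in \eqref{Eq:Local} yield
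\[
   \Phi(\bar x)\le\liminf_{k\in\K}\frac{L_k(x^{k+1})}{\rho_k}
   \le\liminf_{k\in\K}\Phi(y^k)\le\Phi(\bar x)-\frac7{32}ar,
\]
a contradiction.
\end{proof}

\noindent
For optimality, we need a first-order estimate of $L_k$ on a neighborhood which
does not shrink as $\rho_k$ grows. Taylor expansion alone does not provide one,
since its remainder is proportional to $\rho_k$. We bound the remainder in terms
of $\|L_k'\|$ instead, so that it can be absorbed by \eqref{Eq:Local}.

\begin{lem}\label{Lem:Uniform}
Suppose that \ref{A2} holds and that $\bar x$ is feasible. Let $(\rho_k)$ be
bounded, or let the radial condition hold at $\bar x$. Then, for every $\delta>0$,
there is a norm neighborhood $U$ of $\bar x$ such that, for all $y\in U$ and all
$k$,
\[
   L_k(y)+\Delta_k(y)-f(\bar x)
   \le L_k'(y)(y-\bar x)+\delta\|y-\bar x\|\big(1+\|L_k'(y)\|\big).
\]
\end{lem}

\begin{proof}
By \eqref{Eq:Deriv}, there is an $M\ge1$ such that
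$\rho_k\|\Phi'(y)\|\le\|L_k'(y)\|+M$ for all $k$ and all $y$ near $\bar x$. Put
$\theta:=\delta/(M+2)$ and $h:=y-\bar x$. On a neighborhood of $\bar x$ which is
independent of $k$, we have
\begin{align*}
   f(y)-f(\bar x)&\le f'(y)h+\theta\|h\|,\\
   \scal{\eta_k(y),g(y)}&\le\scal{\eta_k(y),g(y)-g(\bar x)}
      \le\scal{\eta_k(y),g'(y)h}+\theta\|h\|,\\
   \rho_k\Phi(y)&\le\rho_k\Phi'(y)h+\theta\|h\|\big(\|L_k'(y)\|+M\big).
\end{align*}
The first two lines follow from \ref{A2}, $g(\bar x)\le0$ and
$0\le\eta_k(y)\le w^{\max}$. The third one follows from \eqref{Eq:Radial} and the
choice of $M$ or, if $(\rho_k)$ is bounded, from $\Phi\in C^1$ and
$\Phi(\bar x)=0$. Add the three lines and use \eqref{Eq:Value} and
\eqref{Eq:Deriv}.
\end{proof}

\noindent
We can now prove the main result.

\begin{thm}\label{Thm:Main}
Suppose that \ref{A1}, \ref{A2} and Assumption~\ref{Asm:Test} hold, and let
$x^{k+1}\wto_\K\bar x$.
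\begin{enumerate}[label=\textnormal{(\alph*)}]
   \item If $(\rho_k)$ is bounded, then $\bar x$ is a KKT point with a multiplier
      in $Z$.
   \item If $\bar x$ is feasible and satisfies the radial condition, then
      $\bar x$ is an AKKT point.
   \item If $\bar x$ is feasible and satisfies the dual P\L{} condition, in
      particular if it satisfies the Zowe--Kurcyusz condition, then $\bar x$ is a
      KKT point.
\end{enumerate}
In all three cases, $f(x^{k+1})\to_\K f(\bar x)$, and $\bar x$ is the strong limit
of a sequence of test points.
\end{thm}

\begin{proof}
By Theorem~\ref{Thm:Feas} and Lemma~\ref{Lem:CQ}, the hypotheses of
Lemma~\ref{Lem:Uniform} hold in each case. Let $n\ge8$, let $U$ be the
neighborhood for $\delta=1/n$, and choose $r=1/i\le1/n$ with
$B_{2r}(\bar x)\subset U$. For large $k\in\K$, let $y^k$ be given by
Lemma~\ref{Lem:Local}. Combining the two lemmas, we obtain
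\[
   L_k(x^{k+1})+\Delta_k(y^k)-f(\bar x)
   \le2\varepsilon_k-\frac r2\|L_k'(y^k)\|+\frac{2r}n\big(1+\|L_k'(y^k)\|\big).
\]
Since $2/n\le1/4$, it follows that
\begin{equation}\label{Eq:Key}
   \big[L_k(x^{k+1})-f(\bar x)\big]+\Delta_k(y^k)+\frac r4\|L_k'(y^k)\|
   \le\frac{2r}n+2\varepsilon_k.
\end{equation}
Together with Lemma~\ref{Lem:Update}, this gives
$\limsup_{k\in\K}f(x^{k+1})\le f(\bar x)+2/n^2$. As $n$ is arbitrary, \ref{A1}
implies $f(x^{k+1})\to_\K f(\bar x)$.

By Lemma~\ref{Lem:Update} again, the lower limit of the bracket in \eqref{Eq:Key}
along $\K$ is nonnegative. Keeping $n$ and $r$ fixed, we can therefore choose
$k=k_n\in\K$, $k_n\ge n$, so large that the corresponding test point $\hat y^n$
satisfies
\[
   \Delta_{k_n}(\hat y^n)+\frac r4\|L_{k_n}'(\hat y^n)\|\le\frac{3r}n.
\]
Consequently,
\[
   \|\hat y^n-\bar x\|\le\frac2n,\qquad
   \|L_{k_n}'(\hat y^n)\|\le\frac{12}n,\qquad
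   \Delta_{k_n}(\hat y^n)\le\frac3{n^2}.
\]
By \eqref{Eq:Deriv} and \eqref{Eq:Compl}, the points $\hat y^n$ and
$\mu^n:=\lambda_{k_n}(\hat y^n)$ satisfy \eqref{Eq:AKKT}. This proves (b) and the
claim about test points. Parts (a) and (c) now follow from Lemma~\ref{Lem:Mult}.
\end{proof}

\noindent
Part (b) derives a \emph{strong} AKKT sequence from \emph{weak} convergence of the
iterates. By \cite[Thm.~4.6]{BKMW}, an s-AKKT point is a KKT point under s-AKKT
regularity, which is the weakest of the three constraint qualifications introduced
there. For convex $g$, this condition alone therefore suffices at feasible weak
limit points.

If $K_Y$ has interior points, as for $Y=\R^m$ or $Y=C(\bar\Omega)$, part (c) also
shows that every feasible weak limit point is a Fritz John point, without any
regularity condition. Indeed, if the Zowe--Kurcyusz condition fails, its left-hand
side is a proper convex cone with interior points. Separation then yields a nonzero
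$\lambda\in K_Y^+$ with $g'(\bar x)^*\lambda=0$ and $\dual{\lambda,g(\bar x)}=0$.

Our last theorem makes no assumption on the generated sequence. It uses a known
feasible point as a fallback starting point, a device we take from \cite{LZ}. We
say that $f$ has the \emph{Kadec--Klee property} if $u^n\wto u$ and
$f(u^n)\to f(u)$ imply $u^n\to u$.

\begin{thm}\label{Thm:Strong}
Suppose that \ref{A1} and \ref{A2} hold, that $X$ is reflexive, that $f$ is
coercive, and that $\hat x$ is feasible. Let Step~2 be carried out by
Algorithm~\ref{Alg:Inner}, started at whichever of $x^k$ and $\hat x$ has the
smaller value of $L_k$.
\begin{enumerate}[label=\textnormal{(\alph*)}]
   \item The sequence $(x^k)$ is well defined and bounded, and all its weak limit
      points are feasible.
   \item If the dual P\L{} condition holds at all feasible points, then all weak
      limit points are KKT points.
   \item If, in addition, $f$ has the Kadec--Klee property, then $(x^k)$ is
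      relatively compact in norm, its distance to the set of KKT points tends to
      zero, and $(\lambda^k)$ is bounded in $Y^*$.
\end{enumerate}
\end{thm}

\begin{proof}
(a): The function $f$ is coercive and weakly lsc on a reflexive space, hence
bounded from below. By \eqref{Eq:Lower}, Lemma~\ref{Lem:Finite} applies. Since
$0\le\lambda_k(\hat x)\le w^k$, we get
$L_k(x^{k+1})\le L_k(\hat x)\le f(\hat x)$, and so
\[
   f(x^{k+1})+\rho_k\Phi(x^{k+1})\le f(\hat x)+W^2/(2\rho_0).
\]
Thus $(x^k)$ is bounded, and $\Phi(x^k)\to0$ if $\rho_k\to\infty$. For bounded
$(\rho_k)$, the same limit follows from Lemma~\ref{Lem:Update}. Now use \ref{A1}.

(b): This is Theorem~\ref{Thm:Main}\,(c).

(c): Every subsequence of $(x^k)$ has a further subsequence which converges weakly
to a KKT point $\bar x$. Along it, $f(x^k)\to f(\bar x)$ by
Theorem~\ref{Thm:Main}, so the convergence is strong, and the multipliers are
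bounded by Theorem~\ref{Thm:Sharp}. All three claims follow.
\end{proof}

\section{Counterexamples}\label{Sec:Counter}

We first show that part (ii) of Assumption~\ref{Asm:Test} cannot be omitted. The
failure is not caused by an artificial choice of stationary points: it occurs when
each subproblem is solved by the gradient flow from the previous iterate.

\begin{thm}\label{Thm:Counter}
Let $X=\R\times\ell^2$, $Y=Z=\R$ and $g(t,u)=t$. There are a coercive, weakly lsc
function $f\in C^\infty(X)$ and a point $x^0$ with the following property. Let
$w^k=0$, and let $x^{k+1}$ be a strong limit point of the gradient flow of $L_k$
started at $x^k$. Such points exist and satisfy $L_k'(x^{k+1})=0$. The sequence
$(x^k)$ converges weakly to a feasible point which satisfies the Zowe--Kurcyusz
condition but is neither a KKT nor an AKKT point.
\end{thm}

\begin{proof}
Choose smooth functions $b_n\ge0$ on $\R$ such that
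$\{b_1>0\}=(\frac14,\infty)$ and $\{b_n>0\}=(2^{-n-1},2^{-n+1})$ for $n\ge2$, and
scale them so that $|b_n^{(i)}|\le2^{-n-3}$ for $0\le i\le n$. The curve
$b:=(b_n)_{n\ge1}:\R\to\ell^2$ is smooth, with $\|b\|,\|b'\|\le\frac18$. Moreover,
$b(t)\ne0$ for $t>0$, and $b(t)/\|b(t)\|\wto0$ as $t\downarrow0$. Define
\[
   f(t,u):=\tfrac12(t+1)^2+a(t)\varphi(\|u\|^2)-(b(t),u),
\]
where $a(t):=1+(t-1)^2$ and $\varphi(s):=1+(s-1)^3$. Since $\varphi$ is increasing
with $\varphi(0)=0$, the function $f$ is weakly lsc, and it is clearly smooth and
coercive. The derivative of $g$ is surjective. As $\partial_tf(0,0)=1$, the origin
is neither a KKT nor an AKKT point.

Write $s=\|u\|^2$. We have
\[
   \nabla_uL_k=6a(t)(s-1)^2u-b(t),\qquad
   \partial_tL_k=1+t+\rho_kt_++2(t-1)\varphi(s)-(b'(t),u).
\]
If $s\ge1$, then $\varphi(s)\ge1$ and $\|u\|\le2\varphi(s)$, so that
$|(b'(t),u)|\le\varphi(s)/4$. This gives
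\begin{equation}\label{Eq:Repel}
   \partial_tL_k\le(3+\rho_k)t-\tfrac34<0
   \quad\text{if } s\ge1 \text{ and } 0<t<\delta_k:=\frac3{4(3+\rho_k)}.
\end{equation}
Let $M:=\{(t,u):t>0,\ u\ge0,\ \|u\|\ge1\}$, take $x^0\in M$, and assume that
$x^k=(t_k,u^k)\in M$. The flow from $x^k$ is bounded and exists for all times,
because $L_k$ is coercive and its gradient is bounded on bounded sets. Since
$b\ge0$, the flow preserves $u\ge0$. Hence $\dot s\ge-12a(t)s(s-1)^2$, and
Gronwall's lemma shows that $s\ge1$ is preserved. By \eqref{Eq:Repel}, we have
$t\ge\min\{t_k,\delta_k\}$ along the flow. Therefore $u$ stays in the span of
$u^k$ and finitely many unit vectors. It follows that the flow has strong limit
points. They lie in $M$, and they are stationary by LaSalle's principle. By
induction, $x^k\in M$ for all $k$.

By \eqref{Eq:Repel}, we have $t_{k+1}\ge\delta_k$, so Lemma~\ref{Lem:Update}
forces $\rho_k\to\infty$. The equation $\nabla_uL_k=0$ shows that $u^{k+1}$ is a
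positive multiple of $b(t_{k+1})$ and that $6(\|u^{k+1}\|^2-1)^2\le\frac18$. The
equation $\partial_tL_k=0$ reads
\[
   \big(1+\rho_k+2\varphi(s)\big)t=2\varphi(s)-1+(b'(t),u),
\]
and its right-hand side is bounded along the iterates. Thus $t_k\to0$ and
$u^k\wto0$.
\end{proof}

\noindent
The same problem satisfies all hypotheses of Theorem~\ref{Thm:Strong}; the
Kadec--Klee property holds because $\varphi$ is strictly increasing. With the
inner iteration of that theorem, the iterates therefore approach the KKT set in
norm.

The other hypotheses of Theorem~\ref{Thm:Main} cannot simply be dropped either.
For \ref{A1}, keep $X$, $g$ and $w^k$, and let $f(t,u):=e^t(\|u\|^2-1)^2$. With
the unit vectors $e_k$, the points $(0,e_k)$ are global minimizers of the
subproblems and hence pass every test. Their weak limit is not a KKT point.

For the radial condition, add to the problem of Theorem~\ref{Thm:Counter} a
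variable $\xi\in\R$ and the constraint $q(\xi):=\xi^4(2+\sin(1/\xi))\le0$, where
$q(0):=0$. Use the maximum norm on $\R\times X$, projections $Q_j$ which leave
$\xi$ unchanged, and the old iterates with $\xi=0$. For each $j$, there is a
$\xi_j\in(0,r_j)$ with $q'(\xi_j)=0$. Pairing $\xi_j$ with an approximately
stationary point of the old $L_k$ on the old ball, we obtain a point which
satisfies the first inequality in \eqref{Eq:Test}. Its value is at least
$\inf f+\rho_kq(\xi_j)^2/2\to\infty$, whereas $L_k(x^{k+1})$ is bounded. Hence
Assumption~\ref{Asm:Test} holds if $m_k$ grows slowly enough, but the weak limit
is still not an AKKT point.

\section{Applications}\label{Sec:Applic}

Let $\Omega\subset\R^d$ be a bounded Lipschitz domain, let $2\le p<\infty$, and
put $X:=W_0^{1,p}(\Omega;\R^d)$, $Y:=W_0^{1,p}(\Omega)$. Given $\alpha>0$,
$\ell\in X^*$ and $\psi\in Y$, consider the vectorial obstacle problem
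\begin{equation}\label{Eq:Obst}
   \min\ f(u):=\int_\Omega\alpha|I+\nabla u|^p+E(I+\nabla u)\,dx-\dual{\ell,u}
   \quad\text{subject to}\quad u_d\ge\psi.
\end{equation}
Here, $|\cdot|$ is the Frobenius norm, and $E\in C^1(\R^{d\times d})$ is
quasiconvex in the sense of Morrey, with $0\le E(F)\le C(1+|F|^p)$ and
$|E'(F)|\le C(1+|F|^{p-1})$. We set $g(u):=\psi-u_d$.

\begin{thm}\label{Thm:Obst}
Apply the method of Theorem~\ref{Thm:Strong} to \eqref{Eq:Obst}, with the feasible
point $(0,\dots,0,\psi)$. Then the sequence $(u^k,\lambda^k)$ is relatively
compact in the norm of $X\times Y^*$, and each of its limit points consists of a
KKT point and its multiplier.
\end{thm}

\begin{proof}
The growth conditions imply that $f$ is coercive and of class $C^1$. The integral
of a nonnegative continuous quasiconvex integrand of growth $p$ is weakly lsc on
$W^{1,p}$ \cite{AF}, and $g$ is affine, so \ref{A1} holds. Since $g'$ is
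surjective, the dual P\L{} condition holds by Lemma~\ref{Lem:CQ}. If $u^n\wto u$
and $f(u^n)\to f(u)$, then each of the weakly lsc summands of $f$ converges. In
particular, $\|I+\nabla u^n\|_{L^p}\to\|I+\nabla u\|_{L^p}$, and uniform convexity
gives $u^n\to u$. Hence all parts of Theorem~\ref{Thm:Strong} apply. Finally,
\[
   \dual{\lambda^{k+1},y}=\big(f'(u^{k+1})-L_k'(u^{k+1})\big)(0,\dots,0,y)
   \quad\text{for all }y\in Y.
\]
Thus, if $u^k\to_\K\bar u$, then $(\lambda^k)_\K$ converges in $Y^*$ to
$y\mapsto f'(\bar u)(0,\dots,0,y)$, which is the unique multiplier at $\bar u$.
\end{proof}

\noindent
This class lies outside the theories of \cite{BKS,BKMW}. The mapping $g$ is not
completely continuous, and the hypotheses on $f'$ fail already for a standard
polyconvex, hence quasiconvex, energy. The proof uses a twist map, a familiar tool
in nonlinear elasticity.

\begin{lem}
Let $\Omega=(0,1)^2$, $p=4$ and $E(F)=(\det F-1)^2$. Then $f'$ is not
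weak-to-weak sequentially continuous. If $\alpha$ is small, it is not
pseudomonotone.
\end{lem}

\begin{proof}
Let $0\ne\chi\in C_c^\infty(\Omega)$ and $u^n:=(\chi\sin(nx_2)/n,\,0)\wto0$. Then
$\det(I+\nabla u^n)\to1$ uniformly, so the contribution of $E$ to $f'(u^n)$
vanishes in the limit. Since the derivative of $|F|^4$ is $4|F|^2F$, we find
\[
   \big(f'(u^n)-f'(0)\big)(y,0)\to2\alpha\int_\Omega\chi^2\,\partial_1y\,dx,
\]
which is nonzero for $y=\partial_1(\chi^2)$.

Pseudomonotonicity (in the sense of Brezis) excludes sequences $u^n\wto0$ with
$\lim f'(u^n)u^n<0$. To construct one, let $x\mapsto x+\zeta(x)$ rotate each circle
around the center of $\Omega$ by an angle which depends smoothly on the radius,
equals $\pi$ for small radii, and vanishes for radii above $\frac14$. Then
$\det(I+\nabla\zeta)=1$ and $\dive\zeta\not\equiv0$. It follows that
$\det(I+t\nabla\zeta)-1=t(1-t)\dive\zeta$, so the integral in \eqref{Eq:Obst} at
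$u=t\zeta$ equals
\[
   h(t):=\alpha\|I+t\nabla\zeta\|_{L^4}^4+t^2(1-t)^2\|\dive\zeta\|_{L^2}^2.
\]
For small $\alpha$, we have $h'(\frac34)<0$. Extend $\zeta$ periodically and put
$u^n(x):=\frac3{4n}\zeta(nx)$. Then $u^n\wto0$ and
$f'(u^n)u^n=\frac34h'(\frac34)-\dual{\ell,u^n}\to\frac34h'(\frac34)<0$.
\end{proof}

\noindent
Nonconvex constraints without compactness are covered as well. For instance, let
$Y=\R$ and $g(u):=\int_\Omega E_1(I+\nabla u)\,dx-\beta$, where $E_1$ has the same
properties as $E$. Then \ref{A1} and \ref{A2} hold. By Theorem~\ref{Thm:Main}, a
feasible weak limit point $\bar u$ is a KKT point and a strong limit point unless
both $g(\bar u)$ and $g'(\bar u)$ vanish.

\section{Final Remarks}\label{Sec:Final}

With a finite acceptance test in the inner iteration, the KKT theorem of
\cite{KSW} holds for weak instead of strong limit points, and under a weaker
constraint qualification. The only link to the weak topology which is needed is
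the lower semicontinuity that also underlies the existence of solutions.

The result has limitations. Each candidate costs $m_k$ additional local solves,
although $m_k$ may grow arbitrarily slowly. The statements are asymptotic, and we
give neither rates nor numerical experiments. Moreover, the AKKT property of
feasible weak limit points requires the radial condition, whereas no such condition
is needed for strong limit points. Section~\ref{Sec:Counter} shows that it cannot
be omitted for the present test. We do not know whether another local method can do
without it.

\begin{thebibliography}{99}\small

\bibitem{AF} E.~Acerbi and N.~Fusco. Semicontinuity problems in the calculus of
variations. \emph{Arch. Rational Mech. Anal.}, 86:125--145, 1984.

\bibitem{AHPS} R.~Andreani, G.~Haeser, R.~W. Prado, and L.~D. Secchin. Primal-dual
global convergence of an augmented Lagrangian method under the error bound
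condition. Preprint, Optimization Online, 2025, revised 2026.

\bibitem{AKRS} H.~Antil, D.~P. Kouri, D.~Ridzal, and T.~M. Surowiec. RALES: A
risk-averse augmented Lagrangian equality-constrained SQP method.
arXiv:2611.13201, 2026.

\bibitem{Bertsekas} D.~P. Bertsekas. \emph{Nonlinear Programming}. Athena
Scientific, 2nd edition, 1999.

\bibitem{BM} E.~G. Birgin and J.~M. Mart\'inez. \emph{Practical Augmented
Lagrangian Methods for Constrained Optimization}. SIAM, 2014.

\bibitem{BKMW} E.~B\"orgens, C.~Kanzow, P.~Mehlitz, and G.~Wachsmuth. New
constraint qualifications for optimization problems in Banach spaces based on
asymptotic KKT conditions. \emph{SIAM J. Optim.}, 30:2956--2982, 2020.
arXiv:1912.06531.

\bibitem{BKS} E.~B\"orgens, C.~Kanzow, and D.~Steck. Local and global analysis of
multiplier methods for constrained optimization in Banach spaces. \emph{SIAM J.
Control Optim.}, 57:3694--3722, 2019.

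\bibitem{FW} M.~Frank and P.~Wolfe. An algorithm for quadratic programming.
\emph{Naval Res. Logist. Quart.}, 3:95--110, 1956.

\bibitem{KK} C.~Kanzow and J.~Kr\"uger. Convergence of the safeguarded augmented
Lagrangian method under the Polyak--\L ojasiewicz constraint qualification for
constrained composite optimization. arXiv:2606.25567, 2026.

\bibitem{KSW} C.~Kanzow, D.~Steck, and D.~Wachsmuth. An augmented Lagrangian
method for optimization problems in Banach spaces. \emph{SIAM J. Control Optim.},
56:272--291, 2018. arXiv:1807.04467.

\bibitem{LZ} Z.~Lu and Y.~Zhang. An augmented Lagrangian approach for sparse
principal component analysis. \emph{Math. Program.}, 135:149--193, 2012.

\bibitem{Nash} S.~G. Nash. A multigrid approach to discretized optimization
problems. \emph{Optim. Methods Softw.}, 14:99--116, 2000.

\bibitem{NP} Y.~Nesterov and B.~T. Polyak. Cubic regularization of Newton method
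and its global performance. \emph{Math. Program.}, 108:177--205, 2006.

\bibitem{ZK} J.~Zowe and S.~Kurcyusz. Regularity and stability for the
mathematical programming problem in Banach spaces. \emph{Appl. Math. Optim.},
5:49--62, 1979.

\end{thebibliography}

\end{document}
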